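# On the Minty Vector Variational Inequality without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the Minty Vector Variational Inequality is known to solve the Stampacchia one under a regularity condition, and may fail to do so otherwise. We describe the relation between the two problems when no such condition is imposed. Let the feasible set be convex, let the ordering cone in $\mathbb R^\ell$ be facially exposed, and let the operator be continuous and monotone on an open convex set containing the feasible set. Then a point of differentiability solves the Minty inequality if and only if it solves a chain of at most $\ell$ nested scalar Stampacchia inequalities. The bound $\ell$ is attained, and the assumptions on monotonicity, differentiability and the cone cannot be omitted. For a merely continuous operator on a closed convex set, Minty solutions are limits of proper Stampacchia solutions, either under an isolation condition or after almost every perturbation from an explicit affine family.

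**Key Words.** Vector Variational Inequalities, generalized systems, monotone operators, lexicographic multipliers, proper solutions.

## 1 Introduction

Let $K\subseteq\mathbb R^n$, let $F:K\to\mathbb R^{\ell\times n}$, and let $C\subseteq\mathbb R^\ell$ be a closed, convex and pointed cone with nonempty interior. Each of Giannessi's two Vector Variational Inequalities [7, 8] asks for a point $y\in K$ at which a system in the unknown $x$ is impossible. For the Stampacchia inequality (for short, VVI) the system is

$$F(y)(x-y)\in -C\setminus\{0\},\quad x\in K,\tag{1.1}$$

and for the Minty inequality (for short, MVVI) it is

$$F(x)(x-y)\in -C\setminus\{0\},\quad x\in K.\tag{1.2}$$

The two problems can differ even for an affine monotone operator [8]. Mastroeni [13, Theorem 1 and Corollary 2] proved, for $C=\mathbb R^\ell_+$ and $F$ differentiable at $y$, that MVVI implies VVI under a qualification involving both the constraints and the rows of $F(y)$. He deduced their equivalence for monotone $F$. Our purpose is to find what replaces these statements when the qualification is removed.

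Much is known when the rows of $F$ are gradients. For convex functions MVVI characterizes Pareto minima [8]; see [15, 6] for extensions. Such minima have been characterized without qualifications by Ben-Israel, Ben-Tal and Charnes [3], and through finite sequences of weights by Che, Kim, Kojima and Ryan [5]. These are the closest antecedents of our Theorem 1. They rest on the convexity of the objectives. A general monotone operator has no objective behind it, and the map in (1.2) need not be convex. We show that differentiability at the single point $y$ supplies the missing convexity, and that without it the characterization is false.

Sect. 2 identifies the case left open by regularity conditions. Sect. 3 settles that case under the monotonicity assumptions stated in the abstract (Theorem 1). Sect. 4 drops monotonicity and differentiability and gives approximation results (Theorem 2). Sect. 5 derives a polynomial-time test for MVVI with globally monotone polynomial rows on a polyhedron. It also shows that the question is coNP-hard if monotonicity holds only on $K$.

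The following notation is used throughout. The symbols $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$ and $\partial$ denote interior, relative interior, closure and boundary, and $B(q,\rho)$ is an open Euclidean ball. We put $C^*:=\{\mu:\langle\mu,c\rangle\ge0\ \forall c\in C\}$. Its interior is nonempty and consists of the $\mu$ that are positive on $C\setminus\{0\}$. The rows of $F$ are $F_i$, and $\mu F:=\sum_i\mu_iF_i$.

The cone $C$ is *facially exposed* iff each nonempty face has the form $C\cap\nu^\perp$ with $\nu\in C^*$. Polyhedral, Lorentz and positive semidefinite cones have this property. The operator $F$ is *$C$-monotone on $X$* iff

$$(F(x)-F(z))(x-z)\in C,\quad\forall x,z\in X.$$

For $C=\mathbb R^\ell_+$ this means that every row is monotone.

## 2 Generalized systems, multipliers and regularity

Let $S$ and $M$ be the solution sets of VVI and MVVI. We write $S(F)$ and $M(F)$ when the operator varies. Define

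$$\Lambda(y):=\{\mu\in C^*:\langle\mu F(y),x-y\rangle\ge0\ \ \forall x\in K\},$$

$$S^+:=\{y\in K:\Lambda(y)\cap\operatorname{int}C^*\ne\emptyset\}.$$

The points of $S^+$ are the *proper* solutions of VVI, and $S^+\subseteq S$. Once $y\in K$ is fixed, we set

$$\varphi(x):=F(x)(x-y),\qquad\delta(x):=(F(x)-F(y))(x-y).$$

The next statement is the usual scalarization argument (compare [11]).

**Proposition 1.** Assume that the contingent cone $T$ to $K$ at $y$ is convex and contains $K-y$, as is the case for convex $K$.

1. If $F$ is continuous at $y$ and $y\in M$, then $\Lambda(y)\neq\{0\}$.
2. If $\Lambda(y)\ne\{0\}$, there is an affine $C$-monotone $\tilde F$ with $\tilde F(y)=F(y)$ and $y\in M(\tilde F)$.

**Proof.** 1. Let $z=\lim(x_k-y)/t_k$ with $x_k\in K$ and $t_k\downarrow0$. Then $\varphi(x_k)/t_k\to F(y)z$, so $F(y)z\notin-\operatorname{int}C$. Separating the convex cones $F(y)T$ and $-\operatorname{int}C$ gives a nonzero element of $\Lambda(y)$.

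2\. Take $e\in\operatorname{int}C$ and $\tilde F(x):=F(y)+e(x-y)^T$. If $0\ne\mu\in\Lambda(y)$, then $\langle\mu,\tilde F(x)(x-y)\rangle>0$ on $K\setminus\{y\}$. □

**Remark 1.** In part 1 of Theorem 1 of [13], $C=\mathbb R^\ell_+$ and $K=\{x\in X:g(x)\ge0\}$ with $X$ open. The function $g$ is differentiable at $y$, and the active $-g_j$ are quasiconvex. For each $i$, some $z$ satisfies

$$\langle F_k(y),z\rangle<0\ \ (k\ne i),\qquad\langle\nabla g_j(y),z\rangle>0\ \ (j\text{ active}).\tag{2.1}$$

(We use the sign of condition R1 of [13]; its formula (3.1) prints the opposite one.) Then $T$ is the linearized cone and contains $K-y$. Moreover, (2.1) excludes a nonzero $\mu\in\Lambda(y)$ with $\mu_i=0$. So that result follows from Proposition 1, and the solutions it covers lie in $S^+$. Part 2 of the same theorem concerns open ordering cones, for which any nonzero multiplier suffices.

Consider now the degenerate case, in which $\Lambda(y)\neq\{0\}$ and $y\notin S$. Here $y$ solves MVVI for the operator $\tilde F$ of Proposition 1, but not for the constant operator $F(y)$. Hence no condition on $K$ and $F(y)$ alone can decide this case. We therefore replace the single multiplier by a sequence.

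**Definition 1.** Given $y\in K$ and $\mu^1,\dots,\mu^r\in\mathbb R^\ell$, put $C_0:=C$, $K_0:=K$ and

$$C_j:=\{c\in C_{j-1}:\langle\mu^j,c\rangle=0\},\qquad K_j:=\{x\in K_{j-1}:\langle\mu^j,\varphi(x)\rangle=0\}.$$

The sequence is *admissible* iff, for $j=1,\dots,r$, the vector $\mu^j$ is nonnegative on $C_{j-1}$ and

$$\langle\mu^jF(y),x-y\rangle\ge0,\quad\forall x\in K_{j-1}.\tag{2.2}$$

It is a *Stampacchia chain* of length $r$ at $y$ iff, in addition, $C_r=\{0\}$.

Each $K_j$ contains $y$, so (2.2) says that $y$ solves a scalar Stampacchia inequality on $K_{j-1}$. A chain of length one exists exactly when $y\in S^+$.

**Lemma 1.** Assume that $\delta(K)\subseteq C$, and let $\mu^1,\dots,\mu^r$ be admissible.

1. For $j=1,\dots,r$, we have $\langle\mu^j,\varphi\rangle\ge0$ on $K_{j-1}$, and
$$K_j=\{x\in K_{j-1}:\ \langle\mu^jF(y),x-y\rangle=0,\ \ \delta(x)\in C_j\}.\tag{2.3}$$
2. If the sequence is a chain, then $\operatorname{conv}\varphi(K)$ does not meet $-C\setminus\{0\}$.

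**Proof.** 1. Suppose inductively that $\delta(K_{j-1})\subseteq C_{j-1}$. For $x\in K_{j-1}$, both terms on the right of

$$\langle\mu^j,\varphi(x)\rangle=\langle\mu^jF(y),x-y\rangle+\langle\mu^j,\delta(x)\rangle$$

are nonnegative. This proves the inequality and (2.3), and (2.3) gives $\delta(K_j)\subseteq C_j$.

2\. Let $c+\sum_kp_k\varphi(x_k)=0$ with $c\in C$, $p_k>0$ and $x_k\in K$. Suppose that $c\in C_{j-1}$ and all $x_k\in K_{j-1}$. Applying $\mu^j$ gives a vanishing sum of nonnegative terms, so $c\in C_j$ and all $x_k\in K_j$. By induction, $c\in C_r=\{0\}$. □

## 3 The Minty Vector Variational Inequality with a monotone operator

To construct a chain by separation, we need the sets $K_j$ to be convex. The following lemma provides this. For the gradient of a convex function it is related to the constancy of the gradient on a solution set [12]. For a general monotone map, the value need not be constant on the set in question.

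**Lemma 2.** Let $X\subseteq\mathbb R^n$ be open and convex. Let $G:X\to\mathbb R^n$ be continuous, monotone, and differentiable at $y\in X$ with Jacobian $J$. Then

$$N:=\{x\in X:\langle G(x)-G(y),x-y\rangle=0\}$$

is convex, and

$$G(x)=G(y)-J^T(x-y),\quad\forall x\in N.\tag{3.1}$$

**Proof.** Fix $x\in N$. The function $p\mapsto\langle G(x)-G(p),x-p\rangle$ is nonnegative on $X$ and vanishes at the interior point $y$. Its gradient there, $-J^T(x-y)-(G(x)-G(y))$, is therefore zero. This is (3.1).

Monotonicity gives $\langle Jd,d\rangle\ge0$ for all $d$. Hence, for $x,x'\in N$,

$$0\le\langle G(x)-G(x'),x-x'\rangle=-\langle J(x-x'),x-x'\rangle\le0.\tag{3.2}$$

Let $x_0:=y$, let $x_1,x_2\in N$, and let $z:=\sum_{i=0}^2p_ix_i$ with $p_i>0$ and $\sum p_i=1$. Since $\sum p_i(x_i-z)=0$, (3.2) yields

$$\sum_ip_i\langle G(x_i)-G(z),x_i-z\rangle=\frac12\sum_{i,k}p_ip_k\langle G(x_i)-G(x_k),x_i-x_k\rangle=0.$$

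Every term on the left is nonnegative. So the term with $i=0$ vanishes, that is, $z\in N$. Letting $p_0\to0$ and using continuity, we obtain $[x_1,x_2]\subseteq N$. □

**Theorem 1.** Assume that $C$ is facially exposed and $K$ is convex. Let $F$ be continuous and $C$-monotone on an open convex set $X\supseteq K$, and differentiable at $y\in K$. The following are equivalent.

1. $y$ solves MVVI.
2. There is a Stampacchia chain of length at most $\ell$ at $y$.
3. No convex combination of the vectors $F(x)(x-y)$, $x\in K$, belongs to $-C\setminus\{0\}$.

The sets $K_j$ of every chain are convex. If $C$ is polyhedral, the chain in 2 can be chosen in $C^*$. In particular, for $C=\mathbb R^\ell_+$, the point $y$ solves MVVI iff (2.2) holds for some $\mu^1,\dots,\mu^r\in\mathbb R^\ell_+$, $r\le\ell$, whose sum has positive components.

**Proof.** Lemma 1 shows that 2 implies 3, and 3 plainly implies 1.

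We first prove that the sets $K_j$ of any admissible sequence are convex. The cone $C_j$ is a face of $C_{j-1}$, hence of $C$, so $C_j=C\cap\nu^\perp$ for some $\nu\in C^*$. Since $\delta(X)\subseteq C$,

$$\{x\in X:\delta(x)\in C_j\}=\{x\in X:\langle\nu F(x)-\nu F(y),x-y\rangle=0\}.$$

This set is convex by Lemma 2, applied to $G=\nu F$. Convexity of $K_j$ follows from (2.3) by induction.

Now assume 1. Let $\mu^1,\dots,\mu^j$ be admissible, where $j\ge0$, and suppose that $C_j\ne\{0\}$. The convex set

$$D_j:=F(y)(K_j-y)+C_j$$

contains the origin and both of its summands. We claim that

$$\operatorname{ri}D_j\cap(-C)=\emptyset.\tag{3.3}$$

The relative interior of a sum of convex sets is the sum of their relative interiors [14, Corollary 6.6.2]. So if (3.3) fails, there are $x\in K_j$ and $c\in\operatorname{ri}C_j$ with $F(y)(x-y)+c\in-C$.

For $0<t\le1$, the point $x_t:=y+t(x-y)$ lies in $K_j$. Therefore

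$$\delta(x_t)/t=(F(x_t)-F(y))(x-y)$$

belongs to $C_j$, and it tends to $0$ as $t\downarrow0$. For small $t$ it follows that $c-\delta(x_t)/t\in\operatorname{ri}C_j\subseteq C\setminus\{0\}$. As $C$ is pointed,

$$\varphi(x_t)/t=\big[F(y)(x-y)+c\big]-\big[c-\delta(x_t)/t\big]\in-C\setminus\{0\}.$$

This contradicts 1 and proves (3.3).

In particular, $0\in D_j\setminus\operatorname{ri}D_j$. Hence some $\mu^{j+1}$ is nonnegative on $D_j$ and not identically zero there.

For polyhedral $C$ we use Theorem 20.2 of [14]: if a polyhedron misses the relative interior of a convex set, the two sets are separated by a hyperplane that does not contain the convex set. Apply it to $-C$ and $D_j$. The hyperplane passes through their common point $0$, and so $\mu^{j+1}$ can be taken in $C^*$.

In either case the extended sequence is admissible. By (2.3), $D_{j+1}\subseteq D_j\cap(\mu^{j+1})^\perp$, whence $\dim D_{j+1}<\dim D_j$. Since $\dim D_0\le\ell$ and $C_j\subseteq D_j$, the construction reaches $C_r=\{0\}$ with $r\le\ell$. □

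**Remark 2.** Repeated separation along faces is the idea of facial reduction [4] and of [5]. Lemma 2 and (3.3) are what make it applicable to MVVI. The regular case of [13] yields chains of length one.

In the example of [8], $K=[-1,0]$, $F(x)=(1,2x)^T$ and $C=\mathbb R^2_+$. The point $0$ lies in $M\setminus S$, so the results of [13] do not cover it. It has the chain $\mu^1=(0,1)$, $\mu^2=(1,0)$, with $K_1=\{0\}$.

**Example 1 (the length $\ell$ is needed).** Let $\ell\ge2$, $C=\mathbb R^\ell_+$, $K=\mathbb R^{\ell-1}$ and $y=0$. Let $F_k$ be the gradient of $x_{k-1}+x_k^2/2$, with the convention $x_0=x_\ell=0$. Then $\varphi_k(x)=x_{k-1}+x_k^2$. The inequality $\varphi(x)\le0$ forces $x_1=0$, $x_2=0,\dots$ in turn, so $0\in M$.

Consider any chain, and put $V_j:=\{x:x_1=\dots=x_j=0\}$, with $V_0=K$. Suppose that $V_j\subseteq K_j$, where $j\le\ell-2$. By (2.2), $\mu^{j+1}_k=0$ for $k\ge j+2$. The functions $\varphi_1,\dots,\varphi_{j+1}$ vanish on $V_{j+1}$, so $V_{j+1}\subseteq K_{j+1}$. Thus every $\mu^j$ with $j\le\ell-1$ has last component zero, and no chain is shorter than $\ell$.

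**Example 2 (the assumptions are needed).** Let $K=[0,\frac14]^2$, $y=0$, $a=(\frac14,0)$ and $a'=(0,\frac14)$. Define

$$G^1(x):=(2x_1x_2-x_2^2,\ 2x_1x_2-x_1^2),\qquad G^2(x):=2\min\{x_1,x_2\}(1,1)-(x_2,x_1).$$

The Jacobian of $G^1$ has quadratic form $2x_2d_1^2+2x_1d_2^2$, so $G^1$ is monotone on $\mathbb R^2_+$. The continuous map $G^2$ is linear on each side of the diagonal, with quadratic forms $2d_1^2$ and $2d_2^2$. So it is monotone on $\mathbb R^2$. Moreover,

$$\langle G^1(x),x\rangle=x_1x_2(x_1+x_2),\qquad\langle G^2(x),x\rangle=2\min\{x_1,x_2\}^2.\tag{3.4}$$

Take $C=\mathbb R^3_+$, $F_2=(1,-2)$, $F_3=(-2,1)$, and one of the following first rows.

(a) $F_1=G^1$. This is polynomial and monotone on $K$, but not on a neighbourhood of $K$.

(b) $F_1=G^2$. This is Lipschitz and monotone on $\mathbb R^2$, but not differentiable at $0$.

(c) $F_1=\|x\|^2G^2$. This is differentiable at $0$. It is pseudomonotone on $\mathbb R^2$, being at each point a positive multiple of $G^2$.

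In each case $\delta(K)\subseteq C$. If $x\in K$ and $\varphi(x)\le0$, the first component gives $x_1x_2=0$, and the other two then give $x=0$. So $0\in M$. However, $\varphi(a)+\varphi(a')=(0,-\frac14,-\frac14)$. By Lemma 1 there is no chain of any length.

(d) Facial exposedness cannot be omitted either. Let $X=(-\frac12,\frac12)^2$ and $C=Q\times\mathbb R^2_+$, where

$$Q:=\{c\in\mathbb R^3:\ c_1,c_3\ge0,\ \ c_2\ge-3c_1^{1/4}c_3^{3/4}\}.$$

This cone is closed, convex and pointed, with nonempty interior. With $m_i:=\min\{x_i,0\}$, take the five $C^1$ rows

$$(x_1m_2^4+m_1^3,\ x_2m_1^4+m_2^3),\quad G^1(x),\quad x-(1,1),\quad(1,-2),\quad(-2,1).$$

Let $q_i$ be the quadratic form of the Jacobian of the $i$-th row at $x\in X$, evaluated at a unit vector $d$. Then $q_3=1$ and $q_4=q_5=0$. We have

$$m_2^4d_1^2+4x_1m_2^3d_1d_2+3m_2^2d_2^2\ge\tfrac12m_2^4d_1^2.$$

Adding the symmetric inequality gives $2q_1\ge m_2^4d_1^2+m_1^4d_2^2$. By Jensen's inequality,

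$$q_2\ge-2(|m_2|d_1^2+|m_1|d_2^2)\ge-2(2q_1)^{1/4}\ge-3q_1^{1/4}.$$

Thus $(q_1,\dots,q_5)\in C$, and integration along segments shows that $F$ is $C$-monotone on $X$.

On $K$ we have $\varphi_1=0$. Hence $\varphi(x)\in-C$ forces $\varphi_2(x)\le0$, and then $x=0$ as before. So $0\in M$. But

$$\varphi(a)+\varphi(a')=(0,0,-\tfrac38,-\tfrac14,-\tfrac14)\in-C\setminus\{0\},$$

and again no chain exists.

## 4 The Minty Vector Variational Inequality with a continuous operator

Part 1 of Theorem 1 of [13] does not assume monotonicity. We now give a counterpart of it that needs neither (2.1) nor differentiability, with $\operatorname{cl}S^+$ in place of $S$. The tool is the Hartman–Stampacchia existence principle [9], in its usual fixed point form, applied with a multiplier that depends on the point.

**Lemma 3.** Let $K$ be closed and convex and $F$ continuous on $K$. Let $U\subseteq\mathbb R^n$ be a bounded open set containing $y\in K$. If $\varphi(x)\notin-C$ for all $x\in K\cap\partial U$, then $U\cap S^+\ne\emptyset$.

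**Proof.** Let $\Pi_{C^*}$ and $\Pi_K$ be the metric projections. We have $\langle\Pi_{C^*}v,v\rangle=\|\Pi_{C^*}v\|^2$, which is positive iff $v\notin-C$. Since $K\cap\partial U$ is compact, there is $\eta\in\operatorname{int}C^*$ of small norm such that

$$\mu(x):=\Pi_{C^*}\varphi(x)+\eta\in\operatorname{int}C^*$$

satisfies $\langle\mu(x),\varphi(x)\rangle>0$ on $K\cap\partial U$. The compact set

$$A:=\{x\in K\cap\operatorname{cl}U:\langle\mu(x),\varphi(x)\rangle\le0\}$$

thus lies in $U$, and it contains $y$. Choose a continuous $\theta:\mathbb R^n\to[0,1]$ equal to $1$ on $A$ and to $0$ outside $U$. Put

$$H(x):=\theta(x)\,\mu(x)F(x)+(1-\theta(x))(x-y).$$

The continuous map $x\mapsto\Pi_K(x-H(x))$ of $K$ into itself equals $y$ outside $U$, so its range is bounded. By Brouwer's theorem it has a fixed point $\bar x$, necessarily in $U$. Then

$$\langle H(\bar x),x-\bar x\rangle\ge0,\quad\forall x\in K.\tag{4.1}$$

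Taking $x=y$ gives

$$\theta(\bar x)\langle\mu(\bar x),\varphi(\bar x)\rangle+(1-\theta(\bar x))\|\bar x-y\|^2\le0.$$

If $\bar x\notin A$, the left side is a convex combination of two positive numbers, which is impossible. So $\bar x\in A$ and $\theta(\bar x)=1$. Now (4.1) says that $\mu(\bar x)\in\Lambda(\bar x)$. □

**Theorem 2.** Let $K$ be closed and convex and $F$ continuous on $K$.

1. Let $y\in M$, and let $\Gamma$ be the connected component of $y$ in
$$Z:=\{x\in K:F(x)(x-y)=0\}.$$
If $\Gamma$ is bounded, it meets $\operatorname{cl}S^+$. In particular, $y\in\operatorname{cl}S^+$ whenever $y$ is isolated in $Z$.

2. Fix $e\in\operatorname{int}C$, and put $F_{t,b}(x):=F(x)+e(tx+b)^T$. Then
$$M(F_{t,b})\subseteq\operatorname{cl}S^+(F_{t,b})\tag{4.2}$$
for all $(t,b)\in\mathbb R\times\mathbb R^n$ outside a countable union of Lipschitz hypersurfaces. The exceptional set is therefore Lebesgue null and of first category.

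**Proof.** 1. Since $y\in M$, the closed set $Z$ equals $\{x\in K:\varphi(x)\in-C\}$. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space has a neighbourhood basis of compact open sets. Hence, given $\rho>0$, there is a compact set $Z'$, open in $Z$, with $\Gamma\subseteq Z'\subseteq\Gamma+B(0,\rho)$.

Choose $0<\varepsilon<\rho$ smaller than the distance from $Z'$ to the closed set $Z\setminus Z'$. The boundary of $U:=Z'+B(0,\varepsilon)$ misses $Z$. By Lemma 3, $S^+$ meets $\Gamma+B(0,2\rho)$. As $\rho$ is arbitrary and $\Gamma$ is compact, the assertion follows.

2\. For $q\in\mathbb Q^n$ and rational $\rho>0$, let $E_{q,\rho}$ be the set of all $(t,b)$ such that

$$M(F_{t,b})\cap B(q,\rho)\ne\emptyset,\qquad S^+(F_{t,b})\cap B(q,3\rho)=\emptyset.$$

Every parameter violating (4.2) lies in one of these countably many sets.

Take $(t,b),(t',b')\in E_{q,\rho}$ with $s:=t'-t\ge0$, and put $w:=(b'+t'q)-(b+tq)$. We claim that $\rho s\le\|w\|$. Suppose not, and pick $y\in M(F_{t,b})\cap B(q,\rho)$. For $x\in K$ with $\|x-y\|=2\rho$,

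$$F_{t',b'}(x)(x-y)=F_{t,b}(x)(x-y)+\gamma e,$$

where

$$\gamma=\langle s(x-q)+w,x-y\rangle\ge2\rho(\rho s-\|w\|)>0.$$

If $F_{t',b'}(x)(x-y)$ belonged to $-C$, we would get $F_{t,b}(x)(x-y)\in-\operatorname{int}C$, contrary to the choice of $y$. So Lemma 3 gives a point of $S^+(F_{t',b'})$ in $B(y,2\rho)\subseteq B(q,3\rho)$. This contradiction proves the claim.

Consequently, in the linear coordinates $(t,\,b+tq)$, the first coordinate is a $(1/\rho)$-Lipschitz function of the second on $E_{q,\rho}$. This function extends to a Lipschitz function on $\mathbb R^n$, whose graph contains $E_{q,\rho}$. □

**Remark 3.** If $n=\ell$, $C=\mathbb R^\ell_+$ and $F$ is constantly the identity matrix, then $Z=\{y\}$. Part 1 then reduces to the density theorem of Arrow, Barankin and Blackwell [2].

**Example 3.** Let $C=\mathbb R^2_+$.

(a) The closure in (4.2) is needed on an open set of parameters. Take $K=\mathbb R$, $F(x)=(1,2x)^T$ and $e=(1,1)^T$. For small $(t,b)$, put $y=-b/(2+t)$. The second component of $F_{t,b}(x)(x-y)$ is $(2+t)(x-y)^2$, so $y$ solves MVVI. It does not solve VVI, because $F_{t,b}(y)=(1-2y,0)^T$.

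(b) A Minty solution that is not isolated in $Z$ can lie outside $\operatorname{cl}S$. Take $K=[-1,1]^2$ and the linear monotone rows $F_1=(x_1,0)$, $F_2=(x_2,-x_1)$. The point $y=(0,\frac12)$ is in $M$, since $\varphi_1=x_1^2$ and $\varphi=0$ when $x_1=0$. No interior point $z\neq0$ of $K$ solves VVI: use the direction $(0,z_1)$ if $z_1\ne0$, and $(-z_2,0)$ otherwise.

(c) Boundedness of $\Gamma$ is needed. On $K=\{x_2\ge1\}$, take the gradients of $x_1^2/x_2$ and $-x_1$. At $y=(0,1)$ we have $\varphi=(x_1^2(x_2+1)/x_2^2,\,-x_1)$, so $y\in M$. But $S=\emptyset$: at $z\in K$, use the direction $(0,1)$ if $z_1\neq0$, and $(1,0)$ otherwise.

## 5 A finite test for the Minty Vector Variational Inequality

Let $C=\mathbb R^\ell_+$, let $K$ be given by finitely many rational linear inequalities, and let $y\in K$ be rational. Polynomials have rational coefficients and are given as lists of monomials, with exponents in unary.

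Whether $y$ solves VVI is a linear programming question. For MVVI, the distinction drawn by Theorem 1 and Example 2 also governs the complexity. Tests by linear programs for a class of convex objectives go back to [3]. Hardness of the scalar Minty problem without monotonicity is proved in [1].

**Theorem 3.**

1. If the rows of $F$ are polynomial and monotone on $\mathbb R^n$, then whether $y\in M$ can be decided in polynomial time, using $O(\ell^2)$ linear programs.
2. The question is coNP-hard, already for $\ell=2$ and bounded $K$, if the rows are polynomials of degree at most two that are monotone on $K$. It is also coNP-hard for piecewise affine rows, given by formulas with minima, that are monotone on $\mathbb R^n$.

**Proof.** 1. Let $J_i(p)$ be the Jacobian of $F_i$ at $p$, and put

$$L_i:=\{d:(J_i(p)+J_i(p)^T)d=0\ \ \forall p\in\mathbb R^n\}.$$

Equating the coefficients of the monomials to zero describes $L_i$ by a linear system of polynomial size. We claim that

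$$\delta_i(y+d)=0\iff d\in L_i.\tag{5.1}$$

If $d\in L_i$, integration along $[y,y+d]$ gives $\delta_i(y+d)=0$.

Conversely, let $\delta_i(y+d)=0$, and write $G=F_i$, $J=J_i(y)$. The nondecreasing polynomial $t\mapsto\langle G(y+td)-G(y),d\rangle$ vanishes at $0$ and $1$, hence identically. So $\langle Jd,d\rangle=0$, and (3.1) gives $G(y+td)=G(y)-tJ^Td$ for all real $t$.

For any $p$, the nonnegative function $t\mapsto\langle G(y+td)-G(p),y+td-p\rangle$ is therefore affine on $\mathbb R$. Its slope must vanish, which means that

$$\langle G(p)-G(y),d\rangle=\langle J^Td,p-y\rangle.$$

Differentiating in $p$ along $d$ gives $\langle J_i(p)d,d\rangle=0$. Since $J_i(p)+J_i(p)^T$ is positive semidefinite, $d\in L_i$. This proves (5.1).

For $I\subseteq\{1,\dots,\ell\}$, define the polyhedron

$$P(I):=\{x\in K:\ F(y)(x-y)\le0,\ \ x-y\in L_i\ \ \forall i\in I\}.$$

Starting from $I_0:=\emptyset$, let $I_{k+1}$ consist of the indices $i$ for which $\langle F_i(y),x-y\rangle$ vanishes on all of $P(I_k)$. Each step requires $\ell$ linear programs. As $P(I)$ shrinks when $I$ grows, the sets $I_k$ increase, and they reach a limit $I$ within $\ell$ steps. We show that $y\in M$ iff $I=\{1,\dots,\ell\}$.

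Let $x\in K$ satisfy $\varphi(x)\le0$. Since $\delta(x)\ge0$, we have $x\in P(I_0)$. If $x\in P(I_k)$ and $i\in I_{k+1}$, then $0\ge\varphi_i(x)=\delta_i(x)\ge0$. By (5.1), $x\in P(I_{k+1})$. Hence $\varphi_i(x)=0$ for all $i\in I$, and $y\in M$ if $I$ contains every index.

Otherwise, averaging finitely many points gives $x\in P(I)$ with $\langle F_i(y),x-y\rangle<0$ for all $i\notin I$. For small $t>0$, the component $\varphi_i(y+t(x-y))$ is negative for $i\notin I$, and it is zero for $i\in I$ by (5.1). So $y\notin M$.

2\. The Partition problem asks whether given positive integers $a_1,\dots,a_m$ admit signs with $\sum\pm a_j=0$. It is NP-complete [10]. Consider the polytope

$$K:=\Big\{(u,v,t)\in\mathbb R^{2m+1}_+:\ t\le1,\ \ u_j+v_j=t\ \ \forall j,\ \ \sum_ja_j(u_j-v_j)=0\Big\}$$

and the point $y=0$. Let $G$ be $G^1$ or $G^2$ from Example 2, and put

$$F_1:=(G(u_1,v_1),\dots,G(u_m,v_m),0),\qquad F_2:=(0,\dots,0,-1),$$

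with the variables ordered as $u_1,v_1,\dots,u_m,v_m,t$. These rows have the stated monotonicity properties.

By (3.4), $\varphi_1\ge0$ on $K$, with equality iff $u_jv_j=0$ for all $j$. Also $\varphi_2=-t$. So (1.2) is possible iff $K$ contains a point with $t>0$ and $u_j-v_j=\pm t$ for all $j$. Therefore $0\notin M$ iff the Partition instance has a solution. □

## References

[1] ANAGNOSTIDES I., FARINA G., SANDHOLM T. and ZHANG B.H., "A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition". arXiv:2504.03432.

[2] ARROW K.J., BARANKIN E.W. and BLACKWELL D., "Admissible Points of Convex Sets". In "Contributions to the Theory of Games II", Princeton University Press, 1953, pp. 87-91.

[3] BEN-ISRAEL A., BEN-TAL A. and CHARNES A., "Necessary and Sufficient Conditions for a Pareto Optimum in Convex Programming". Econometrica, Vol. 45, 1977, pp. 811-820.

[4] BORWEIN J.M. and WOLKOWICZ H., "Regularizing the Abstract Convex Program". J. Math. Anal. Appl., Vol. 83, 1981, pp. 495-530.

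[5] CHE Y.-K., KIM J., KOJIMA F. and RYAN C.T., "'Near' Weighted Utilitarian Characterizations of Pareto Optima". Econometrica, Vol. 92, 2024, pp. 141-165. See also arXiv:2008.10819.

[6] CRESPI G.P. and SCHRAGE C., "Set-Optimization Meets Variational Inequalities". arXiv:1303.4212.

[7] GIANNESSI F., "Theorems of the Alternative, Quadratic Programs and Complementarity Problems". In "Variational Inequalities and Complementarity Problems", Wiley, 1980, pp. 151-186.

[8] GIANNESSI F., "On Minty Variational Principle". In "New Trends in Mathematical Programming", Kluwer, 1998, pp. 93-99.

[9] HARTMAN P. and STAMPACCHIA G., "On Some Non-Linear Elliptic Differential-Functional Equations". Acta Math., Vol. 115, 1966, pp. 271-310.

[10] KARP R.M., "Reducibility among Combinatorial Problems". In "Complexity of Computer Computations", Plenum, 1972, pp. 85-103.

[11] LEE G.M., KIM D.S., LEE B.S. and YEN N.D., "Vector Variational Inequality as a Tool for Studying Vector Optimization Problems". Nonlinear Anal., Vol. 34, 1998, pp. 745-765.

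[12] MANGASARIAN O.L., "A Simple Characterization of Solution Sets of Convex Programs". Oper. Res. Lett., Vol. 7, 1988, pp. 21-26.

[13] MASTROENI G., "On Minty Vector Variational Inequality". In "Vector Variational Inequalities and Vector Equilibria", F. Giannessi Ed., Kluwer, 2000.

[14] ROCKAFELLAR R.T., "Convex Analysis". Princeton University Press, 1970.

[15] YANG X.M., YANG X.Q. and TEO K.L., "Some Remarks on the Minty Vector Variational Inequality". J. Optim. Theory Appl., Vol. 121, 2004, pp. 193-201.
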